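\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Superlinear overfitting of neural networks with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a regular regression model with $D$ parameters and noise variance $\sigma^2$, the least squares fit improves on the sum of square errors (SSE) of the true function by about $\sigma^2D$. We show that no bound proportional to $D$ survives the loss of identifiability, even if the parameters lie in an arbitrarily small ball. We consider perceptrons with an analytic non-polynomial transfer function such as $\tanh$, inputs uniform on a cube and a null regression function. The sample size tends to infinity while the architecture is fixed. With one hidden layer and suitable numbers of inputs and units, the difference of SSE is at least of order $\sigma^2D\log\log D$. With $L\geq3$ hidden layers of width $k\geq5$ and at most $k$ inputs, it is at least of order $\sigma^2DL\log k$, which is quadratic in $D$ at fixed width. For rational transfer functions with bounded derivative and Gaussian noise, we prove that this last order is exact. The lower bounds extend to non-null regression functions, in terms of the number of redundant units.
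\end{abstract}
\maketitle

\section{Introduction}
We ask how much a parametric regression model can overfit when its parameters are bounded but not identifiable. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, where $X$ has law $Q$ and
\begin{equation}\label{model}
Y=f_0(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2\in(0,\infty).
\end{equation}
The function $f_0$ belongs to a family $\mathcal F=\{f_\theta,\ \theta\in\Theta\subset\R^D\}$. Overfitting is measured by the difference of the sums of square errors (SSE),
\[
T_n=\sum_{t=1}^n(Y_t-f_0(X_t))^2-\inf_{f\in\mathcal F}\sum_{t=1}^n(Y_t-f(X_t))^2 .
\]
In a regular model, $T_n/\sigma^2$ tends in law to a $\chi^2$ variable with $D$ degrees of freedom. This is the reason for penalizing a model by its number of parameters.

For models which are not identifiable, Rynkiewicz \cite{Ryn} adapted the method of Dacunha-Castelle and Gassiat \cite{DG} and of Liu and Shao \cite{LS}. He introduced the set of generalized derivatives
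\[
\mathcal S=\left\{\frac{f-f_0}{\|f-f_0\|_2},\ f\in\mathcal F,\ \|f-f_0\|_2>0\right\},
\]
where $\|\cdot\|_2$ is the norm of $\mathcal L^2(Q)$, and the set $\mathcal D$ of their limits as $f$ tends to $f_0$. Under a Donsker condition on $\mathcal S$ and regularity conditions, he gives the limit of $T_n$ as
\begin{equation}\label{limit}
\sigma^2\sup_{g\in\mathcal D}W(g)^2,
\end{equation}
where $W$ is the centered Gaussian process whose covariance is the scalar product of $\mathcal L^2(Q)$. His main example is the perceptron with redundant hidden units and a compact parameter set. For analytic models with compact parameter sets, Watanabe \cite{Wat} obtains a bounded likelihood ratio by resolution of singularities.

These results bound the overfitting independently of $n$, but they do not say how large the bound is. The natural improvement would be a bound $C\sigma^2D$, which would restore parameter counting up to a constant. The earlier lower bounds that we know leave this possibility open. The divergence at rate $\log n$ found by Fukumizu \cite{Fuk03} needs unbounded weights (see also \cite{HF}). For linear networks, the limit exceeds the regular value only by a bounded factor \cite{Fuk99}. Non-convex fits may have arbitrarily many effective degrees of freedom at a fixed sample size \cite{JFH}, but this does not concern the limit (\ref{limit}).

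We show that this improvement is impossible. Take the transfer function $\tanh$, inputs uniform on $[-1,1]^d$, $f_0=0$, and for $\Theta$ any ball centered at the origin. With one hidden layer, which is the model of \cite{Ryn}, there are architectures with arbitrarily large $D$ for which
\begin{equation}\label{main1}
T_n\geq c\,\sigma^2D\log\log D .
\end{equation}
With $L\geq3$ hidden layers of width $k\geq\max(5,d)$,
\begin{equation}\label{main2}
T_n\geq c\,\sigma^2DL\log k .
\end{equation}
Here $c>0$ is an absolute constant. The inequalities hold with a probability whose lower limit, as $n\to\infty$, tends to one as $D$ grows. The same bounds hold for the variable (\ref{limit}), and for every analytic non-polynomial transfer function. In this generality (\ref{main2}) is optimal, since we prove a matching upper bound for rational transfer functions with bounded derivative.

The order in (\ref{main2}) recalls the lower bounds on the VC dimension of Koiran and Sontag \cite{KS} and of Bartlett et al.\ \cite{BHLM}. Those use specially chosen inputs and unrestricted weights, and they count signs, whereas we need separation in $\mathcal L^2(Q)$ for a given $Q$. The recent preprint \cite{Loop} uses tent functions to obtain a least squares gain proportional to the depth, for a looped network with shared parameters. In (\ref{main2}) the transfer function is analytic, the weights are arbitrarily small, and the depth multiplies the number of parameters.

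Section 2 relates $T_n$ to packing numbers. Section 3 builds two large separated sets of polynomials. Section 4 shows that redundant units can produce these polynomials, proves the three theorems and lists what remains open.

\section{Bounds for the difference of SSE}
\begin{definition}
The model overfits by $M>0$ if
\[
\liminf_{n\to\infty}P(T_n\geq\sigma^2M)\geq1-e^{-M}.
\]
A function $g\in\mathcal L^2(Q)$ is a feasible direction if $f_0+ug\in\mathcal F$ for all small enough $u\geq0$. We write $\mathcal C$ for the closure in $\mathcal L^2(Q)$ of the cone of feasible directions.

A finite set $G\subset\mathcal L^2(Q)$ with at least two elements is $\rho$-separated if the distance between any two of them is at least $\rho\max_{g\in G}\|g\|_2$.
\end{definition}

If the model overfits by $M$, it also overfits by any smaller number. Moreover, $\liminf ET_n$ and the mean of any limit law of $T_n$ are at least $\sigma^2M(1-e^{-M})$.

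We use three classical facts on $\Xi=\sup_{g\in G}W(g)$, where $G$ lies in the unit ball (\cite{BLM}, chapters 5 and 13). Let $\mathcal N(\eta)$ be the largest number of points of $G$ at mutual distances at least $\eta$. The inequalities of Sudakov and Dudley state that, with absolute constants,
\begin{equation}\label{SD}
c\sup_{\eta>0}\eta\sqrt{\log\mathcal N(\eta)}\leq E\Xi\leq C\int_0^2\sqrt{\log\mathcal N(\eta)}\,d\eta .
\end{equation}
When $E\Xi$ is finite, Gaussian concentration gives $\operatorname{Var}\Xi\leq1$ and $P(\Xi\leq E\Xi-u)\leq e^{-u^2/2}$ for $u>0$.

\subsection{Lower bound for the SSE}
Restricting the fit to finitely many directions is a device of Hartigan \cite{Har}. It needs no Donsker condition.

\begin{lemma}\label{lower}
If $\mathcal C$ contains a $\rho$-separated set $G$, then the model overfits by $c_0\rho^2\log|G|$, where $c_0>0$ is an absolute constant.
\end{lemma}
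\begin{proof}
Scale $G$ so that its largest norm is $1$, and replace each element by a feasible direction at distance at most $\rho/4$. Since $\rho\leq2$, the norms are now at most $2$, and the mutual distances are at least $\rho/2$. Let $\Xi=\max_{g\in G}W(g)/2$ and $\mu=E\Xi$. By (\ref{SD}), $\mu\geq c\rho\sqrt{\log|G|}$.

Replacing $f_0$ by $f_0+ug$ decreases the SSE by
\begin{equation}\label{gain}
2u\sum_{t=1}^n\varepsilon_tg(X_t)-u^2\sum_{t=1}^ng(X_t)^2 .
\end{equation}
If $\|g\|_2>0$, the maximizer over $u\geq0$ tends to $0$ in probability. So, with probability tending to one,
\[
T_n\geq\max_{g\in G,\ \|g\|_2>0}\frac{\left(\sum_t\varepsilon_tg(X_t)\right)_+^2}{\sum_tg(X_t)^2}.
\]
By (\ref{model}) and the central limit theorem, the right side tends in law to $\sigma^2\max_gW(g)_+^2/\|g\|_2^2$, which is at least $\sigma^2\Xi_+^2$. Therefore
\[
\liminf_nP(T_n>\sigma^2\mu^2/4)\geq P(\Xi>\mu/2)\geq1-e^{-\mu^2/8}.\qedhere
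\]
\end{proof}

A feasible direction of norm one belongs to $\mathcal D$. Hence this proof gives the same lower bound for the variable (\ref{limit}).

\subsection{Upper bound for the SSE}
Maximizing (\ref{gain}) over all real $u$ gives the inequality of \cite[Lemma 2.1]{Ryn}. With the convention $0/0=0$, it reads
\begin{equation}\label{ryn}
T_n\leq\sup_{f\in\mathcal F}\frac{\left(\sum_t\varepsilon_t(f-f_0)(X_t)\right)^2}{\sum_t(f-f_0)(X_t)^2}.
\end{equation}
We will combine it with the next lemma. A related covering bound, which also involves the ambient dimension, is due to Zhang and Kileel \cite{ZK}. Our proof uses Dudley's random separation argument \cite{Dud} and the following theorem of Warren \cite{War}: if $s\geq D$, then $s$ real polynomials of degree at most $\Delta\geq1$ in $D$ variables realize at most $(4e\Delta s/D)^D$ sign vectors in $\{-1,1\}^s$.

\begin{lemma}\label{packing}
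Let $g_\theta$ be a polynomial of degree at most $\Delta\geq1$ in $\theta\in\R^D$, with coefficients in $\mathcal L^2(Q)$, and let $0<\eta\leq1$. A set of functions $g_\theta/\|g_\theta\|_2$ at mutual distances at least $\eta$ has at most $(80\Delta/\eta)^{2D}$ elements.
\end{lemma}
\begin{proof}
Take $J$ such functions and $s=D+\lfloor(2\pi/\eta)\log J\rfloor$ independent copies $W_1,\dots,W_s$ of $W$. One copy gives opposite signs to two unit vectors with probability equal to their angle divided by $\pi$, hence at least $\eta/\pi$. The expected number of pairs that no copy separates is at most $\frac12J^2e^{-s\eta/\pi}\leq\frac12$.

So, for some realization, the polynomials $\theta\mapsto W_i(g_\theta)$ realize at least $J$ sign vectors. With $y=J^{1/D}$, Warren's theorem gives
\[
y\leq4e\Delta\left(1+\frac{2\pi}{\eta}\log y\right)\leq\frac{80\Delta}{\eta}\sqrt y.\qedhere
\]
\end{proof}

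\section{Separated sets of polynomials}
From now on $X$ takes its values in $[-1,1]^d$. In a linear space of dimension $D$, a $\rho$-separated set has logarithmic size $O(D)$ for fixed $\rho$. The two nonlinear families of this section are richer than their number of free coefficients suggests.

\subsection{Sums of powers of linear forms}
As $w$ runs over the unit sphere, the tensors $w^{\otimes p}$ have entropy of order $d\log p$, a factor familiar from the spherical $p$-spin model \cite{ABC}. We show that these entropies add up over a very large number of terms.

\begin{proposition}\label{ridge}
Assume that the coordinates of $X$ are independent, identically distributed and not constant. Let $K\geq1$ bound their absolute values after standardization. Let $p\geq3$ and $s\geq1$ be integers such that
\begin{equation}\label{cond}
d\geq1000\,p^2K^{2p},\qquad s\leq\left(\frac d{16p}\right)^{p-1}.
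\end{equation}
Then there is a $\frac12$-separated set $G$ of functions of the form
\begin{equation}\label{form}
\sum_{i=1}^sc_i(w_i^Tx)^p+R(x),\qquad R\text{ a polynomial of degree at most }p-1,
\end{equation}
such that $\log|G|\geq sd(\log p)/256$.
\end{proposition}
\begin{proof}
Standardization preserves the form (\ref{form}), so we may assume that the coordinates have mean $0$ and variance $1$.

\smallskip\noindent\emph{From polynomials to tensors.}
Let $\pi_j$ be a monic polynomial of degree $j$ which is orthogonal to all lower degrees for the law of one coordinate. Then $\pi_0=1$, $\pi_1(x)=x$ and $\|\pi_j\|_2\leq K^j$. The products $\pi_\alpha(x)=\prod_i\pi_{\alpha_i}(x_i)$ are mutually orthogonal. For a unit vector $w\in\R^d$, put
\[
\psi_w=\frac1{\sqrt{p!}}\sum_{|\alpha|=p}\frac{p!}{\alpha!}\,w^\alpha\pi_\alpha,\qquad v_w=w^{\otimes p}\in\R^{d^p}.
\]
The polynomial $\psi_w-(w^Tx)^p/\sqrt{p!}$ has degree at most $p-1$.

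Write $\psi_w=\psi'_w+\psi''_w$, where $\psi'_w$ collects the terms with $\alpha\in\{0,1\}^d$. Write $v_w=v'_w+v''_w$, where $v'_w$ keeps the entries whose $p$ indices are distinct. Both decompositions are orthogonal, and comparing coefficients gives
\begin{equation}\label{isom}
\langle\psi'_w,\psi'_{\tilde w}\rangle=\langle v'_w,v'_{\tilde w}\rangle,\qquad\|\psi''_w\|_2^2\leq K^{2p}\|v''_w\|^2 .
\end{equation}
The number $\|v''_w\|^2$ is the probability of a repetition among $p$ independent indices with law $(w_j^2)_j$. So, for $w$ uniform on the sphere,
\[
E\|v''_w\|^2\leq\binom p2E\sum_jw_j^4=\binom p2\frac3{d+2}\leq\frac{2p^2}d .
\]

\smallskip\noindent\emph{An exponential moment.}
Let $Z$ be one coordinate of a uniform unit vector, and let $\lambda=(d/16)\log p$. For $|z|<1$,
\[
-\log(1-z^2)\geq|z|^p\sum_{1\leq j\leq p/2}\frac1j\geq\frac12|z|^p\log p,
\]
so $e^{\lambda|z|^p}\leq(1-z^2)^{-d/8}$. The density of $Z$ is proportional to $(1-z^2)^{(d-3)/2}$ and is at most $\sqrt{d/2\pi}\,(1-z^2)^{d/4}$. Hence
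\[
E\left(Z^{2p}e^{\lambda|Z|^p}\right)\leq\sqrt{\frac d{2\pi}}\int_\R z^{2p}e^{-dz^2/8}dz=2\left(\frac4d\right)^p(2p-1)!!\leq2\left(\frac{4p}d\right)^p.
\]
Now use $\cosh y\leq1+y^2e^{|y|}/2$, the bound on $s$, and $4p\log p\leq4^{p-1}$. We get
\begin{equation}\label{mgf}
\left(E\cosh(\lambda Z^p)\right)^s\leq\exp\left(s\lambda^2(4p/d)^p\right)\leq e^{\lambda/16}.
\end{equation}

\smallskip\noindent\emph{Random selection.}
Let $\omega=(\xi_i,w_i)_{i\leq s}$ consist of independent uniform signs and uniform unit vectors. With $w$ another uniform unit vector, put
\begin{gather*}
V_\omega=\frac1{\sqrt s}\sum_i\xi_iv_{w_i},\qquad\Psi_\omega=\frac1{\sqrt s}\sum_i\xi_i\psi_{w_i},\\
\Gamma_\omega=E_w\cosh\Big(\lambda\sum_i\xi_i(w_i^Tw)^p\Big).
\end{gather*}
The function $\Psi_\omega$ has the form (\ref{form}). Call $\omega$ good if
\[
\Gamma_\omega\leq e^{\lambda/8},\qquad\left|\|V_\omega\|^2-1\right|\leq\tfrac14,\qquad\|V''_\omega\|\leq\tfrac18,\qquad\|\Psi''_\omega\|_2\leq1 .
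\]
The mean of $\Gamma_\omega$ is the left side of (\ref{mgf}). The variable $\|V_\omega\|^2$ has mean $1$ and variance at most $2EZ^{2p}\leq2/d$. Also $E\|V''_\omega\|^2\leq2p^2/d$ and $E\|\Psi''_\omega\|_2^2\leq2p^2K^{2p}/d$. So $\omega$ fails to be good with probability at most
\[
e^{-\lambda/16}+\frac{32+128p^2+2p^2K^{2p}}d\leq\frac12 .
\]

For a fixed good $\omega$ and a random $\tilde\omega$, the variable $s\langle V_\omega,V_{\tilde\omega}\rangle$ is a sum of $s$ independent terms. Markov's inequality gives
\[
P\left(\langle V_\omega,V_{\tilde\omega}\rangle\geq\tfrac14\right)\leq e^{-\lambda s/4}\,\Gamma_\omega^s\leq e^{-\lambda s/8}.
\]
Take a maximal set $\Omega$ of good elements whose tensors have mutual scalar products less than $1/4$. These tensors are bounded and at mutual distances at least $1$, so $\Omega$ is finite. By maximality, every good $\tilde\omega$ satisfies $\langle V_\omega,V_{\tilde\omega}\rangle\geq1/4$ for some $\omega\in\Omega$. Thus $|\Omega|e^{-\lambda s/8}\geq1/2$, and $\log|\Omega|\geq\lambda s/16$.

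Finally, for distinct $\omega,\tilde\omega\in\Omega$, (\ref{isom}) gives
\[
\|\Psi_\omega-\Psi_{\tilde\omega}\|_2\geq\|V'_\omega-V'_{\tilde\omega}\|\geq\tfrac34,\qquad\|\Psi_\omega\|_2^2\leq\tfrac54+1 .
\]
So $G=\{\Psi_\omega,\ \omega\in\Omega\}$ is $\frac12$-separated.
\end{proof}

\subsection{High powers of one polynomial}
A high power of $1-P^2/4$ has a narrow peak at each root of $P$. We move the roots independently of each other, while keeping the widths of the peaks comparable.

\begin{proposition}\label{peaks}
Assume that the first coordinate of $X$ has a density on $[-1,1]$ with values in $[a,1/a]$, where $a>0$. There is an absolute constant $N_0$ such that, for all integers $q\geq12$ and $N\geq N_0$, there is an $(a/32)$-separated set $G$ of functions of the form
\begin{equation}\label{form2}
\left(1-P(x_1)^2/4\right)^N,\qquad P\text{ a polynomial of degree less than }2q,
\end{equation}
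with $\log|G|\geq(q/16)\log N$.
\end{proposition}
\begin{proof}
Write $x_1=\cos t$, and cut $[0,\pi]$ into $q$ equal intervals $I_i$. Their centers $t_i$ are the zeros of $\cos qt$. We use two classical facts \cite{Che}.
\begin{itemize}
\item The Hermite--Fej\'er polynomials $\ell_1,\dots,\ell_q$ have degree less than $2q$, are nonnegative on $[-1,1]$, sum to $1$, and satisfy $\ell_i(\cos t_i)=1$.
\item By Bernstein's inequality, $|\frac d{dt}R(\cos t)|\leq2q\sup_{[-1,1]}|R|$ whenever $\deg R\leq2q$.
\end{itemize}

\smallskip\noindent\emph{Prescribing the roots.}
Choose any $\tau_i$ with $|\tau_i-t_i|\leq1/(16q)$. The matrix $H=(\ell_j(\cos\tau_i))_{i,j}$ is stochastic, and its diagonal entries are at least $7/8$ by Bernstein's inequality. In the operator norm associated with the maximum norm, $\|I-H\|\leq1/4$, so $\|H^{-1}\|\leq4/3$. Since $|\cos q\tau_i|\leq1/16$, there is a combination $R$ of the $\ell_j$, with coefficients bounded by $1/12$, such that
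\[
P(\cos t)=\cos qt+R(\cos t)
\]
vanishes at every $\tau_i$. We have $|R|\leq1/12$ on $[-1,1]$ and $|\frac d{dt}R(\cos t)|\leq q/6$.

Where $|t-t_i|\leq\pi/(3q)$, the derivative of $P(\cos t)$ has absolute value at least $q/2-q/6=q/3$. On the rest of $I_i$, we have $|P(\cos t)|\geq3/4$ and $q|t-\tau_i|\leq2$. Everywhere, $|P(\cos t)|\leq2$ and the derivative is bounded by $2q$. Therefore
\[
\tfrac q3|t-\tau_i|\leq|P(\cos t)|\leq2q|t-\tau_i|,\qquad t\in I_i .
\]
With $u=q\sqrt N|t-\tau_i|$, the function $F=(1-P^2/4)^N$ then satisfies
\begin{equation}\label{bump}
\max(0,1-u^2)\leq F(\cos t)\leq e^{-u^2/36},\qquad t\in I_i .
\end{equation}
In particular, $\|F\|_2^2\leq a^{-1}\sqrt{18\pi/N}\leq8/(a\sqrt N)$.

\smallskip\noindent\emph{Choosing the positions.}
Let $J=\lfloor\sqrt N/112\rfloor$ and $\tau_i=t_i+7j_i/(q\sqrt N)$, with $j_i\in\{1,\dots,J\}$. The number $q'$ of intervals $I_i$ contained in $[\pi/6,5\pi/6]$ is at least $q/2$. We let $j_i$ vary on these intervals and set $j_i=1$ on the others.

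A Hamming ball of radius $q'/2$ in $\{1,\dots,J\}^{q'}$ has at most $2^{q'}J^{q'/2}$ elements. A greedy choice thus gives at least $(J/4)^{q'/2}$ words that differ pairwise in at least $q/4$ places. For $N\geq N_0$ we have $J/4\geq N^{1/4}$, so there are at least $N^{q/16}$ words.

Let $F$ and $\tilde F$ correspond to two words that differ at place $i$. Consider the interval of length $1/(q\sqrt N)$ centered at $\tau_i$, which lies in $I_i$. On it, (\ref{bump}) gives $F\geq3/4$ and $\tilde F\leq e^{-1}<1/2$, and the density of $t$ is at least $a/2$. Summing over the places where the words differ,
\[
\|F-\tilde F\|_2^2\geq\frac q4\cdot\frac1{q\sqrt N}\cdot\frac1{16}\cdot\frac a2=\left(\frac a{32}\right)^2\frac8{a\sqrt N}.\qedhere
\]
\end{proof}

\section{Application to regression with neural networks}
\subsection{The model}
The perceptron with $L$ hidden layers of $k$ units and transfer function $\phi$ is defined by $h_0=x$ and
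\[
z_{l,i}=w_{l,i}^Th_{l-1}+b_{l,i},\qquad h_{l,i}=\phi(z_{l,i}),\qquad f_\theta(x)=a_0+\sum_{i=1}^ka_ih_{L,i},
\]
for $1\leq l\leq L$ and $1\leq i\leq k$. The vector $\theta$ of all weights and biases has dimension
\[
D=k(d+1)+(L-1)k(k+1)+k+1 .
\]
The lower bounds use two assumptions.
\begin{description}
\item[H-1] $\phi$ is real analytic on $\R$ and is not a polynomial.
\item[H-2] $f_0=f_{\theta_0}$ for an interior point $\theta_0$ of $\Theta$. In each hidden layer, $m$ units are redundant: their biases and all their incoming and outgoing weights vanish at $\theta_0$.
\end{description}
For example, H-2 holds with $m=k$ if $f_0=0$ and $\Theta$ is a ball centered at the origin.

In \cite{Ryn} the output weights $a_1,\dots,a_k$ are also required to be nonnegative. For an odd function such as $\tanh$ this does not affect our results, since the sign of $a_i$ can be moved to $(w_{L,i},b_{L,i})$.

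\subsection{Directions produced by the redundant units}
Let $\delta_0>0$ be such that $\Theta$ contains the cube of half-side $\delta_0$ centered at $\theta_0$. We connect the redundant units only to the inputs, to each other and to the output, with hidden weights and biases in $(-\delta_0,\delta_0)$. They form a subnetwork of width $m$. Let $\mathcal V_l$ be the linear span of the constants and of the outputs of its layer $l$, and let $\mathcal V_0$ be the space of affine functions.

Every element of $\mathcal V_L$ is a feasible direction, however large its coefficients are. This is why the size of $\Theta$ plays no role.

We call a finite list of functions \emph{available at layer $l$} if, for each $\eta>0$, the first $l$ layers of the subnetwork can be chosen so that all the functions of the list are within $\eta$ of $\mathcal V_l$, uniformly on $[-1,1]^d$. A function available at layer $L$ belongs to $\mathcal C$.

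By H-1, each derivative of $\phi$ has at most countably many zeros. We fix $b\in(-\delta_0,\delta_0)$ at which none of them vanishes. The use of finite differences to produce polynomials is classical in network approximation \cite{Mha,DLM}.

\begin{lemma}\label{avail}
Assume H-1 and H-2. Let $\mathcal V$ be spanned by the constants and by a list available at layer $l-1$. Any collection of the following items, of total cost at most $m$, is available at layer $l$:
\begin{itemize}
\item[(a)] the list $g,g^2,\dots,g^j$, where $g\in\mathcal V$, at cost $j$;
\item[(b)] the function $\sum_{|\alpha|\leq j}u_\alpha g^\alpha$, where $g=(g_1,\dots,g_r)\in\mathcal V^r$ and $u_\alpha\in\mathcal V$, at cost $2\binom{r+j}j$.
\end{itemize}
\end{lemma}
\begin{proof}
Sums and products are continuous for the uniform norm. So we may fix the first $l-1$ layers and assume $\mathcal V\subset\mathcal V_{l-1}$. For a smooth function $\chi$, Taylor's formula gives, uniformly as $\delta\to0$,
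\begin{equation}\label{diff}
\delta^{-|\alpha|}\sum_{0\leq\beta\leq\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\chi(b+\delta\beta^Tg)\longrightarrow\chi^{(|\alpha|)}(b)\,g^\alpha .
\end{equation}
For small $\delta$, the function $\phi(b+\delta\beta^Tg)$ is an admissible unit of layer $l$. Taking $\chi=\phi$ and $r=1$ proves (a), since the term $\beta=0$ is constant.

For (b), take $\chi=\phi'$. For a small fixed $\delta$, the function to be produced is close to a sum $\sum_{|\beta|\leq j}\tilde u_\beta\,\phi'(b+\delta\beta^Tg)$ with $\tilde u_\beta\in\mathcal V_{l-1}$. Each term is the uniform limit, as $\delta'\to0$, of
\[
\frac{\phi(b+\delta\beta^Tg+\delta'\tilde u_\beta)-\phi(b+\delta\beta^Tg)}{\delta'},
\]
which uses two admissible units. Different items use different units.
\end{proof}

\subsection{One hidden layer}
\begin{theorem}\label{shallow}
Let $L=1$ and assume H-1 and H-2. Assume that the $d\geq2$ coordinates of $X$ are independent, with a common non-degenerate law on $[-1,1]$. There is a constant $c>0$, depending only on this law, such that if $d\leq m\leq d^{\,c\log d}$, the model overfits by
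\[
c\,md\,\log\left(1+\frac{\log m}{\log d}\right).
\]
In particular, if $m=k=\lfloor d^{\,c\log d}\rfloor$ and $d$ is large enough, it overfits by $c'D\log\log D$, where $c'>0$ depends only on the same law.
\end{theorem}
\begin{proof}
Half of the redundant units will supply powers $(w^Tx)^p$. The other half will cancel their Taylor terms of lower degree.

\smallskip\noindent\emph{Choice of the degree.}
Let $\gamma=\log m/\log d$. Since $1\leq\gamma\leq c\log d$, taking $c$ small forces $d$ to be large. Let $p$ be the least integer $p\geq3$ such that
\[
m\leq(d/(16p))^{p-1}.
\]
The integer $\lceil2\gamma\rceil+1$ satisfies this inequality, because it is at most $4\gamma\leq\sqrt d/16$. Hence $1+\gamma\leq p\leq4c\log d$. Moreover $m\geq(d/(16p))^{p-2}$, by minimality if $p>3$, and because $m\geq d$ if $p=3$.

We use only the first $d_1$ inputs, where
\[
d_1=\min\left(d,\left\lfloor p\,m^{1/(p-2)}/100\right\rfloor\right)\geq d/3200 .
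\]
Let $K$ be as in Proposition \ref{ridge}. If $c$ is small enough in terms of $K$, then
\begin{equation}\label{large}
d_1\geq1000\,p^2(3200K^2)^p .
\end{equation}
We also have $m\leq(d_1/(16p))^{p-1}$. If $d_1=d$, this is the definition of $p$. Otherwise $d_1\geq p\,m^{1/(p-2)}/200$, and (\ref{large}) gives
\[
\left(\frac{d_1}{16p}\right)^{p-1}\geq\frac m{3200^{p-2}}\cdot\frac{d_1}{16p}\geq m .
\]
So Proposition \ref{ridge} applies in dimension $d_1$ with $s=\lfloor m/2\rfloor$. It gives a $\frac12$-separated set $G$ such that $\log|G|$ is at least an absolute constant times $md\log(1+\gamma)$.

\smallskip\noindent\emph{Realization by the network.}
Consider a function (\ref{form}) of the first $d_1$ inputs. By Taylor's formula, it equals
\[
\sum_{i=1}^s\frac{p!\,c_i}{\delta^p\phi^{(p)}(b)}\,\phi(b+\delta w_i^Tx)+R_\delta(x)+O(\delta)
\]
uniformly as $\delta\to0$, where $R_\delta$ is a polynomial of degree at most $p-1$ in these inputs. Fix a small $\delta$, and write $R_\delta=\sum_{|\alpha|\leq p-2}u_\alpha x^\alpha$ with affine functions $u_\alpha$. By Lemma \ref{avail}(b), $R_\delta$ can be approximated to any accuracy with a number of units equal to
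\[
2\binom{d_1+p-2}{p-2}\leq2\left(\frac{6e\,d_1}p\right)^{p-2}\leq2m\left(\frac{6e}{100}\right)^{p-2}\leq\frac m2 .
\]
In all we use at most $m$ units. Hence $G\subset\mathcal C$, and Lemma \ref{lower} gives the first claim, after decreasing $c$ if necessary.

For the second claim, $D=m(d+2)+1$ and $\log\log D\leq2\log\log d+O(1)$, while $\log(1+\gamma)\geq\log\log d-O(1)$.
\end{proof}

\subsection{Several hidden layers}
\begin{theorem}\label{deep}
Let $L\geq3$ and assume H-1 and H-2 with $m\geq5$. Assume that the first coordinate of $X$ has a density on $[-1,1]$ with values in $[a,1/a]$, where $a>0$. Then the model overfits by
\[
c\,a^2m^2L^2\log m,
\]
where $c>0$ is an absolute constant. If moreover $m\geq k/2$ and $d\leq k$, it overfits by $c'a^2DL\log k$, where $c'>0$ is absolute.
\end{theorem}
\begin{proof}
Put $\nu=\lfloor m/5\rfloor$, $s=\lfloor(L-1)/2\rfloor$ and $r=L-1-s$, so that $r\geq s\geq L/4$. Put
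\[
q=\lfloor\nu^2s/2\rfloor,\qquad N=\lfloor m/2\rfloor^r .
\]
Only finitely many pairs $(m,L)$ give $q<12$ or $N<N_0$. For those we apply Lemma \ref{lower} to the two constant functions $\pm1$ and adjust $c$. For the other pairs, we show that every function (\ref{form2}) is available at layer $L$.

\smallskip\noindent\emph{Computing $P$.}
We split $P$ into blocks, as Paterson and Stockmeyer do \cite{PS}. Let $y=x_1^\nu$. Since $\deg P<\nu^2s$, Horner's rule in $y^\nu$ gives $P=P_s$, where
\[
P_0=0,\qquad P_v=P_{v-1}\,y^\nu+\sum_{j=0}^{\nu-1}u_{v,j}(x_1)\,y^j\quad(1\leq v\leq s),
\]
and the $u_{v,j}$ are polynomials of degree less than $\nu$.

By Lemma \ref{avail}(a), the list $x_1,\dots,x_1^\nu$ is available at layer $1$. Suppose that this list and $P_{v-1}$ are available together at layer $v$. At layer $v+1$ we reproduce the list by (a), at cost $\nu$. We obtain $P_v$ by (b) with $g=y$, at cost $2(\nu+1)$. The total cost is $3\nu+2\leq m$. By induction, $P$ is available at layer $s+1$.

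\smallskip\noindent\emph{Taking the power.}
By (a), the function $(1-P^2/4)^{\lfloor m/2\rfloor}$ is available at layer $s+2$. Each later layer raises it to the power $\lfloor m/2\rfloor$. So $(1-P^2/4)^N$ is available at layer $L$.

Proposition \ref{peaks} and Lemma \ref{lower} now show that the model overfits by an absolute constant times $a^2q\log N$. Here $q$ is of order $m^2L$ and $\log N$ is of order $L\log m$. The last claim follows because $D\leq2Lk^2$ when $d\leq k$.
\end{proof}

These theorems have a consequence for model selection. Let $f_0=0$, and penalize the SSE by $A\sigma^2$ per parameter, as Akaike's criterion does with $A=2$. For fixed $A>1$, the limiting probability of preferring a regular model to the true model $\{0\}$ tends to $0$ as its dimension grows. For the networks in (\ref{main1}) and (\ref{main2}) it tends to $1$, whatever the fixed value of $A$.

\subsection{A matching upper bound}
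We now take a rational transfer function with bounded derivative. Examples are $t/(1+t^2)$ and the approximation $t(27+t^2)/(27+9t^2)$ of $\tanh t$. Both satisfy H-1.

\begin{theorem}\label{upper}
Let $\phi$ be a real rational function without real poles and with bounded derivative. Let $\Theta\subset[-B,B]^D$. There is a constant $C$, depending only on $\phi$ and $B$, such that for all $L,k,d\geq1$, every $f_0\in\mathcal F$ and every law $Q$ on $[-1,1]^d$,
\[
E\sup_{g\in\mathcal S}W(g)^2\leq C\,DL\log(k+d).
\]
If the noise is Gaussian and independent of $X$, then $ET_n\leq C\sigma^2DL\log(k+d)$ for every $n$.
\end{theorem}
\begin{proof}
Let $\kappa=k+d$. The constant $C$ may change from line to line. Write $\phi=\phi_1/\phi_2$, with polynomials of degree at most $r\geq1$ and $\phi_2>0$.

\smallskip\noindent\emph{A common denominator.}
Define positive functions of $(\theta,x)$ by
\[
R_0=1,\qquad R_l=\prod_{i=1}^k\left(R_{l-1}^r\,\phi_2(z_{l,i})\right).
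\]
Suppose that $R_{l-1}$ and all the $R_{l-1}h_{l-1,i}$ are polynomials in $(\theta,x)$, of degree at most $\Delta_{l-1}$ in $\theta$. Then $R_{l-1}^r\phi_1(z_{l,i})$ and $R_{l-1}^r\phi_2(z_{l,i})$ are polynomials of degree at most $r(\Delta_{l-1}+1)$ in $\theta$. So the same property holds at layer $l$, with $\Delta_l=kr(\Delta_{l-1}+1)$. Starting from $\Delta_0=0$, we find that $R_L$ and $R_L(f_\theta-f_0)$ are polynomials in $\theta$ of degree at most $\Delta=(kr+1)^L$, with coefficients continuous in $x$.

\smallskip\noindent\emph{Local polynomial approximation.}
Since $\phi'$ is bounded, induction on $l$ shows that the $z_{l,i}$ are bounded by $\kappa^{Cl}$ and are $\kappa^{Cl}$-Lipschitz in $\theta\in[-B,B]^D$ for the maximum norm, uniformly in $x$. The function $\phi_2'/\phi_2$ is bounded, and
\[
\log R_l=kr\log R_{l-1}+\sum_i\log\phi_2(z_{l,i}).
\]
So $\log R_L$ is $\kappa^{CL}$-Lipschitz in $\theta$. We can therefore cut $[-B,B]^D$ into at most $\kappa^{CLD}$ cubes such that, on the cube of center $\theta_*$,
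\[
U(\theta,x)=1-\frac{R_L(\theta,x)}{R_L(\theta_*,x)}
\]
satisfies $|U|\leq1/2$ for all $x$.

Let $0<\eta\leq1$ and $j=\lceil\log_2(4/\eta)\rceil\leq4/\eta$. The function
\[
g_\theta=(f_\theta-f_0)(1-U^j)=\frac{R_L(\theta,\cdot)(f_\theta-f_0)}{R_L(\theta_*,\cdot)}\sum_{i=0}^{j-1}U^i
\]
is a polynomial in $\theta$ of degree at most $j\Delta$. On the cube, it differs from $f_\theta-f_0$ by at most $(\eta/4)|f_\theta-f_0|$ at every $x$. After normalization, the two functions are thus at distance at most $\eta/2$ in $\mathcal L^2(Q)$.

By Lemma \ref{packing}, a subset of $\mathcal S$ with mutual distances at least $2\eta$ has at most
\[
\kappa^{CLD}\left(320\Delta/\eta^2\right)^{2D}
\]
elements. We apply (\ref{SD}) and the variance bound to $\mathcal S\cup(-\mathcal S)$, and the first claim follows.

\smallskip\noindent\emph{Finite samples.}
With Gaussian noise, and conditionally on the inputs, the right side of (\ref{ryn}) has the law of $\sigma^2\sup_{\mathcal S}W^2$, where $Q$ is replaced by the empirical law of the inputs. The first claim applies to this law.
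\end{proof}

The set $\mathcal D$ lies in the closure of $\mathcal S$. Hence, for a non-polynomial $\phi$ as in Theorem \ref{upper}, and under the assumptions of the last claim of Theorem \ref{deep}, the mean of (\ref{limit}) has exact order $\sigma^2DL\log k$. The constants depend only on $\phi$, $B$ and $a$.

Several questions remain open. We prove no matching upper bound for $\tanh$, and we give no lower bound for two hidden layers. With one hidden layer and a rational transfer function, there is a gap between $D\log\log D$ and $D\log D$. Finally, our directions come from cancellations between units and have very small amplitudes. The sample size at which the lower bounds take effect may therefore be very large, and we do not estimate it.

\end{document}
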